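# A Sharp Computational Threshold for One-Side Stochastic Biclique Cover with an Arbitrary Left Side

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the one-side stochastic model of Epasto and Upfal, a bipartite graph $G=(L,R,E)$ is generated by $k$ hidden factors. An adversary assigns factors to the nodes of $L$, each node of $R$ receives each factor independently with probability $p$, and nodes that share a factor are adjacent. The factors give a cover by $k$ bicliques, and efficient algorithms are known when every left node has a constant number of factors. We show that without this restriction the problem has a sharp computational threshold. Let $|R|=\lceil(1-p)^{-\delta k}\rceil$, where $p$ is constant or is a sufficiently regular function of $k$ with $pk\ge(\log k)^{2+\epsilon}$. For $\delta>1$, a simple algorithm finds a cover with at most $k$ bicliques with high probability. For $\delta<1$, no polynomial time algorithm finds a cover with $k^{1+c}$ bicliques for every left side, unless NP has randomized quasi-polynomial time algorithms. Here $c>0$ is an absolute constant. We also show that for every constant $p$, no constant factor approximation exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when $k$ is polynomial in $|R|$ and every left node has $O(\log|R|)$ factors. The proofs use a zero-knowledge reduction, which samples from the model without knowing its factors.

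**Keywords:** biclique cover; hardness of approximation; semi-random models; Boolean matrix factorization

## 1. Introduction

We ask whether independent random observations are enough, by themselves, to make the minimum biclique cover problem tractable.

A *biclique* of a bipartite graph $G=(L,R,E)$ is a pair $(A,Y)$ with $A\subseteq L$, $Y\subseteq R$ and $A\times Y\subseteq E$. We write $\mathrm{bc}(G)$ for the least number of bicliques that together contain every edge, and we let $n=|L|+|R|$. The number $\mathrm{bc}(G)$ is also the Boolean rank of the adjacency matrix. In the worst case it is NP-hard to compute [2] and to approximate within $n^{1-\epsilon}$ [3]. See [4] for a survey.

Epasto and Upfal [1] introduced a *one-side stochastic model* to avoid these lower bounds. The graph is generated by $k$ factors, which are assigned adversarially on the left and at random on the right. Their results assume that each left node has at most a constant number $f$ of factors, that the factor probabilities are constants, that the left sets of the factors are not nested, and that $|R|$ is at least a large multiple of $\log|L|$. They find a cover with $O(k\log n)$ bicliques in polynomial time. Under a further condition on the probabilities, they find one with $k$ bicliques.

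The same distribution is studied in machine learning as a two-layer OR network. Kearns and Mansour [5] recover such networks when the fan-in is bounded. Other positive results assume structured or random weights [6], or assume anchors [7]. All of these results restrict the adversarial side. To our knowledge, no hardness result was known for the model when that side is unrestricted. The worst-case reductions do not apply, because they design both sides of the graph.

NP-hardness is known for semi-random versions of coloring and clique [8–10]. It is also known for some inference problems in which the algorithm receives true samples, including distinguishing Markov random fields [11] and learning a quadratic image of a product distribution [12]. Blanc, Koch, Strassle and Tan [13] derive tradeoffs between time and samples from the hardness of NP, for concept classes built for that purpose. We prove a sharp transition of this kind in an existing model whose random part is a matrix of independent, identically distributed bits.

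Our reduction borrows several ideas. Hiding a 3-coloring by permuting its colors is due to Goldreich, Micali and Wigderson [14], and Feige and Kilian [15] used zero knowledge to prove hardness of a covering problem. We amplify the gap with Raz's parallel repetition theorem [16], in a many-prover form similar to Feige's [17]. Matrices that differ by a rank-one term also appear in work on 2-to-2 games [18]. Here we use them to control what a random observation can reveal.

### Motivation

In applications such as antigen serology [19] and Mod/Resc inference [20], the bicliques are hidden biological factors and the nodes are sampled individuals. The model of [1] combines two reasons for hoping that such data are easier than worst-case inputs: one side is sparse, and the other consists of independent samples. If independence alone sufficed, one algorithm would find parsimonious explanations however the factors overlap.

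One algorithm does work for every left side. It waits until each factor has been observed alone, which takes roughly $(1-p)^{-k}$ observations. Under the assumptions stated below, we show that this exponent is exactly the boundary of tractability, even if the explanation may use polynomially more factors than the true one.

## 2. Overview of New Results

We use the model of [1] with all probabilities equal and with no bound on the number of factors of a left node. Throughout, $q=1-p$. A *$p$-random* subset contains each element independently with probability $p$.

**Problem 1** ($(p,k)$-biclique cover). *An adversary chooses a set $L$ and a set $F(u)\subseteq[k]$ for each $u\in L$. Each $v\in R$ independently receives a $p$-random set $F(v)\subseteq[k]$. Nodes $u\in L$ and $v\in R$ are adjacent iff $F(u)\cap F(v)\neq\emptyset$. Given the graph, $p$ and $k$, find a small biclique cover.*

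A possibly randomized algorithm *achieves size $K$* if, for every left side, it outputs a cover with at most $K$ bicliques with probability at least $1/2$. The probability is over the right side and the algorithm's coins. Since $\mathrm{bc}(G)\le k$, ruling out size $\rho k$ also rules out approximation ratio $\rho$.

### 2.1. Regime I: Near the Threshold

Call $p=p(k)$ an *admissible rate* if it is rational and computable in time $\mathrm{poly}(k)$, it is bounded away from $1$, and for some $\epsilon>0$ and all large $k$,

$$p(k+1)\le 2p(k)\qquad\text{and}\qquad p(k)\,k\ge(\log k)^{2+\epsilon}.$$

Every rational constant in $(0,1)$ is admissible.

**Results 1.** *For every admissible rate, Problem 1 has a sharp threshold at $|R|=q^{-k}$ (Theorem 1). With $q^{-\delta k}$ right nodes and fixed $\delta>1$, size $k$ is achievable in polynomial time. For fixed $\delta<1$, size $k^{1+c}$ is not, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}(n)})$. Under the same assumption, for every $\epsilon>0$ there is a rate tending to $0$ for which size $k\cdot2^{(\log n)^{1/2-\epsilon}}$ is not achievable (Corollary 1).*

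### 2.2. Regime II: Polynomially Many Factors

For constant $p$, the threshold lies at $k=\Theta(\log|R|)$. Our second result shows that hardness extends far from it.

**Results 2.** *For every constant $p$ and every constant $C$, size $Ck$ is not achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even when $k=|R|^{\Omega(1)}$ and each left node has $O(\log|R|)$ factors, with hidden constants depending on $p$ and $C$ (Theorem 2).*

## 3. Sampling from the Model without a Witness

Both hardness results use the reduction in this section.

### Main Ideas

We start from a graph $H$ that is either 3-colorable or far from it. In the first case we must output an almost exact sample from the model, with factors that encode a coloring we do not know.

We use two kinds of factors. The *color factors* are copies of the coloring under permutations of the colors. On certain sets of left nodes, called *windows*, they look the same for every proper coloring. The *shutter factors* are known to the reduction. With high probability, they make each right node adjacent to everything outside one window, so that its neighborhood can be sampled without the coloring.

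Windows must overlap enough to force a small cover to encode a coloring. They must also be separated enough that every window appears in the sample while no set outside a window does. Rank-one cosets of matrices meet both requirements.

### Step 1: A Two-Prover Game

Petrank [21] proved that for some $\epsilon_0>0$ it is NP-hard to distinguish the following cases.

* *Yes-instance:* $H$ is 3-colorable.
* *No-instance:* every 3-coloring of $H$ leaves at least an $\epsilon_0$ fraction of the edges monochromatic.

Deleting isolated edges preserves both cases, so we assume that each edge meets another. Let $|H|$ be the number of edges and let $a=\lceil\log_2|H|\rceil$.

Define a distribution $\nu$ on pairs of edges $(e^0,e^1)$. Choose $e^0$ uniformly, then a uniform endpoint $x$ of $e^0$, then a uniform edge $e^1$ containing $x$. This distribution is symmetric and has uniform marginals. In the associated game, one prover receives $e^0$ and the other receives $e^1$. Each answers with one of the six proper colorings of its edge. They win if the answers agree on $e^0\cap e^1$.

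Raz's theorem [16] states that if a game has value at most $1-\epsilon$ and answer sets of bounded size, then its $t$-fold parallel repetition has value at most $\omega^t$. Here $\omega<1$ depends only on $\epsilon$ and the size bound.

**Lemma 1.** *There is an absolute constant $\omega<1$ such that, for every no-instance and every $t\ge0$, the $t$-fold repetition of the game has value at most $\omega^t$.*

**Proof.** Suppose the provers lose the basic game with probability $\xi$. Color each vertex as the second prover does on a random incident edge. On any monochromatic edge, the first prover disagrees with this coloring at some endpoint. The expected fraction of monochromatic edges is therefore at most $2\xi$. Thus $\xi\ge\epsilon_0/2$, and Raz's theorem applies. □

### Step 2: Matrices and Windows

Fix integers $r,T\ge1$ and put $\ell=ar^2$. Consider matrices $X$ over $\mathbb F_2$ with $2r$ columns, indexed by $(j,s)\in[r]\times\{0,1\}$, and with $r$ blocks of $2a$ rows each. Write $X[j,s]$ for block $j$ of column $(j,s)$. We call these the *diagonal blocks*.

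Fix an injective encoding $\mathrm{bin}(e)\in\mathbb F_2^a$ of the edges. Let $\Omega$ be the set of matrices such that, for each $j$,

$$X[j,0]=(\mathrm{bin}(e_j^0),0),\qquad X[j,1]=(0,\mathrm{bin}(e_j^1))$$

for some edges with $e_j^0\cap e_j^1\ne\emptyset$. All other entries are unrestricted. Thus $|\Omega|\le2^{4\ell}$. Coordinate $j$ of $X$ is *split* if $e_j^0\ne e_j^1$.

For $X\in\Omega$ and nonzero $b\in\mathbb F_2^{2r}$, the *window* through $X$ in direction $b$ is

$$\{X+ub^{\top}:u\in\mathbb F_2^{2ar}\}\cap\Omega .$$

There are at most $2^{6\ell}$ windows. For $z\in\{0,1\}^r$, let $b^z$ have a $1$ at $(j,s)$ exactly when $s\ne z_j$. The window through $X$ in direction $b^z$ is called *principal* and is denoted $W_z(X)$.

A set of matrices *agrees at* $y\in\mathbb F_2^{2r}$ if $Xy$ is the same for all its members. A *stray set* is a set of at most three matrices of $\Omega$ that agrees at no more than a quarter of the vectors $y$.

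**Lemma 2.** *The following statements hold.*

1. *For each window $W$ there are edges $g_1,\dots,g_r$ such that $e_j^0\cap e_j^1\subseteq g_j$ for all $X\in W$ and all $j$. For $W=W_z(X)$ we may take $g_j=e_j^{z_j}$.*
2. *A principal window determines $z$ and is contained in no other window.*
3. *Every window agrees at half or more of the vectors $y$. Every subset of $\Omega$ that lies in no window contains a stray set.*

**Proof.** (1) Let $b$ be the direction of $W$. If $b_{(j,s)}=0$ for some $s$, then $e_j^s$ is constant on $W$ and we take it as $g_j$. Otherwise $X[j,0]+X[j,1]=(\mathrm{bin}(e_j^0),\mathrm{bin}(e_j^1))$ is constant on $W$, so both edges are constant.

(2) By choosing block $j$ of $u$, we can replace $e_j^{1-z_j}$ by any edge that meets $g_j$. Hence a principal window has at least two members. Their difference $ub^\top$ determines $b$, and therefore determines any window containing both.

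(3) A window in direction $b$ agrees at every $y$ with $b^\top y=0$. Suppose $S$ lies in no window, and fix $X_0\in S$. The rows of the differences $X-X_0$, for $X\in S$, then span a space of dimension at least two. At most two differences suffice to reach dimension two, and their common kernel contains at most a quarter of all vectors. □

Fix such edges $g_j$ for every window, using the stated choice for principal windows.

A *label of a window* $W$ is a tuple $\lambda=(\lambda_0,\lambda_1,\dots,\lambda_r)$, where $\lambda_0\in[T]$ and $\lambda_j$ is a proper coloring of $g_j$. The set $\Lambda(W)$ of labels has size

$$k_2=6^rT.$$

A *label of a matrix* $X$ is a tuple $\sigma=(\sigma_0,\sigma_1,\dots,\sigma_r)$, where $\sigma_0\in[T]$ and $\sigma_j$ is a proper coloring of $e_j^0\cap e_j^1$.

For $X\in W$, each $\lambda\in\Lambda(W)$ restricts to a label $\lambda|_X$ of $X$, keeping its entry $\lambda_0$. The *fiber* of $(X,\sigma)$ in $W$ is

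$$\Phi_W(X,\sigma)=\{\lambda\in\Lambda(W):\lambda|_X=\sigma\}.$$

It has size $2^t$ when $X$ has $t$ split coordinates.

For $\kappa\in(0,1)$ we define a distribution $\mathcal D$ on $\Omega$. Each coordinate $j$ is independently *active* with probability $\kappa$. An active coordinate draws $(e_j^0,e_j^1)$ from $\nu$. An inactive one draws a uniform edge $e_j^0=e_j^1$. The entries outside the diagonal blocks are independent uniform bits. For a principal window $W$, let $\mathcal D_W$ be $\mathcal D$ conditioned on $W$.

**Lemma 3.** *Under $\mathcal D_W$, the coordinates are split independently, each with probability at most $\kappa$. In particular, two distinct labels of $W$ have the same restriction with probability at most $\kappa$.*

**Proof.** The members of $W$ correspond bijectively to the tuples $(e_j^{1-z_j})_{j\le r}$ in which the $j$-th edge meets $g_j$. The probability of a matrix is proportional to the product of the probabilities of its $r$ pairs, so these edges are independent under $\mathcal D_W$. Under $\mathcal D$, we have $e_j^{z_j}=g_j$ with probability $1/|H|$, and $e_j^0=e_j^1=g_j$ with probability at least $(1-\kappa)/|H|$. This proves the first claim. For the second, labels with equal restrictions can differ only in split coordinates. □

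**Lemma 4.** *Let $H$ be a no-instance. Choose any label $\sigma(X)$ for each $X\in\Omega$ and any label $\lambda(W)$ for each principal window. For $X\sim\mathcal D$ and independent uniform $z$,*

$$\Pr\big[\lambda(W_z(X))|_X=\sigma(X)\big]\le\eta:=e^{-(1-\omega)\kappa r/8}.$$

**Proof.** Let $z'$ be an independent copy of $z$. By Cauchy–Schwarz, the square of the probability is at most

$$\Pr\big[\lambda(W_z(X))|_X=\lambda(W_{z'}(X))|_X\big].\tag{1}$$

Condition on $z$, $z'$ and the set of active coordinates. Let $J$ be the set of active $j$ with $z_j=0$ and $z'_j=1$. Define $u,u'\in\mathbb F_2^{2ar}$ to have blocks $u_j=X[j,0]$ and $u'_j=X[j,1]$ for $j\in J$, and zero blocks elsewhere. Put

$$X^\circ=X+u'(b^z)^\top+u(b^{z'})^\top .$$

The diagonal blocks of $X^\circ$ are zero for $j\in J$ and equal those of $X$ for $j\notin J$. Given all diagonal blocks of $X$, the other entries of $X^\circ$ are uniform. Hence $X^\circ$ is independent of $(u,u')$.

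The window $W_z(X)$ is determined by $X^\circ$ and $u$, because $X$ differs from $X^\circ+u(b^{z'})^\top$ by a matrix in direction $b^z$. Likewise, $W_{z'}(X)$ is determined by $X^\circ$ and $u'$.

This gives a strategy for the $|J|$-fold game, with $X^\circ$ as shared randomness. The first prover receives $(e_j^0)_{j\in J}$, computes $W_z(X)$, and answers with the coordinates in $J$ of its label. The second prover does the same with $(e_j^1)_{j\in J}$ and $W_{z'}(X)$. They win whenever the event in (1) occurs.

Each coordinate lies in $J$ independently with probability $\kappa/4$. By Lemma 1, the quantity (1) is at most

$$\mathbf E\,\omega^{|J|}=\big(1-(1-\omega)\kappa/4\big)^r\le\eta^2.\qquad\square$$

### Step 3: Shutters

Fix $0<\gamma\le1/100$. A *random shutter* $B\subseteq\Omega$ is drawn as follows. Mark each pair in $\mathbb F_2^{2r}\times\mathbb F_2^{2ar}$ independently with probability $\gamma4^{-r}$. Put $X$ in $B$ iff $(y,Xy)$ is marked for some $y$.

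**Lemma 5.** *Let $B_1,\dots,B_{k_1}$ be independent random shutters, where $k_1\ge C_0\ell$ and $C_0=C_0(\gamma)$ is large enough. With probability at least $0.99$, every window lies in at least $0.45\gamma k_1$ shutters and every stray set lies in at most $0.35\gamma k_1$ shutters.*

**Proof.** The members of a window share at least $4^r/2$ pairs $(y,Xy)$. So the window lies in $B$ with probability at least $1-e^{-\gamma/2}\ge0.49\gamma$.

The members of a stray set have at most $3\cdot4^r$ such pairs in total, and at most $4^r/4$ are common to all of them. If the set lies in $B$, then either a common pair is marked or two distinct pairs are marked. This has probability at most $\gamma/4+(3\gamma)^2/2\le0.3\gamma$.

Now apply Hoeffding's inequality and a union bound over at most $2^{6\ell}+2^{12\ell}$ sets. □

### Step 4: The Graph

Let $m$ denote the number of right nodes. The parameters of the reduction will always satisfy

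$$pk_1\ge C_0\ell,\qquad k\ge k_1+k_2,\qquad q^{-(1-0.4\gamma)k_1}\le m\le 2q^{-(1-0.4\gamma)k_1-1},\tag{2}$$

where $C_0=C_0(\gamma)$ is large enough. Put $h=q^{-\gamma k_1/20}$. Fix an ordering of the windows and an ordering of each set $\Lambda(W)$.

**Algorithm 1** SampleWithoutWitness($H$)

1. Let $L$ consist of all pairs $(X,\sigma)$, where $X\in\Omega$ and $\sigma$ is a label of $X$.
2. Draw independent random shutters $B_1,\dots,B_{k_1}$.
3. Create $m$ right nodes. For each such node $v$, independently:
   * Draw independent $p$-random sets $P_v\subseteq[k_1]$ and $Z_v\subseteq[k_2]$.
   * Let $V_v=\Omega\cap\bigcap_{i\in P_v}B_i$ be the *view* of $v$.
   * If $V_v$ lies in no window, leave $v$ isolated.
   * Otherwise, let $W_v$ be the first window containing $V_v$, and read $Z_v$ as a subset of $\Lambda(W_v)$. Join $v$ to $(X,\sigma)$ iff $X\notin V_v$ or $Z_v$ meets $\Phi_{W_v}(X,\sigma)$.
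4. Return the resulting graph $G$.

The running time is polynomial in $m$, $k$ and $2^\ell$. We ignore the exponentially small error of simulating rational probabilities with fair coins. Call a run *regular* if the shutters satisfy the conclusion of Lemma 5 and every view lies in a window.

**Lemma 6.** *A run is regular with probability at least $0.98$. For shutters satisfying Lemma 5, every window $W$ has $\Pr[W\subseteq V_v]\ge h/m$. In a regular run, if $W$ is principal and $W\subseteq V_v$, then $V_v=W_v=W$.*

**Proof.** A set that lies in exactly $t$ shutters is contained in $V_v$ with probability $q^{k_1-t}$. For a window, this is at least $q^{(1-0.45\gamma)k_1}\ge h/m$.

A view that lies in no window contains a stray set. By (2), the expected number of such views is at most

$$2^{12\ell}\,m\,q^{(1-0.35\gamma)k_1}\le2^{12\ell+1}q^{\gamma k_1/20-1}\le2^{12\ell+1}e^{-\gamma pk_1/40}\le0.01 .$$

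The last claim follows from Lemma 2(2). □

**Lemma 7.** *Let $H$ be a yes-instance. For each choice of shutters there is a left side of Problem 1 whose random graph can be coupled with Algorithm 1 so that the two graphs are equal in every regular run.*

**Proof.** Let $\chi$ be a proper coloring of $H$. Assign factors to $L$ as follows.

* Shutter factor $i\in[k_1]$ is given to $(X,\sigma)$ iff $X\notin B_i$.
* There is a color factor for each $\pi=(\pi_0,\pi_1,\dots,\pi_r)$, where $\pi_0\in[T]$ and $\pi_1,\dots,\pi_r$ permute the three colors. It is given to $(X,\sigma)$ iff $\sigma_0=\pi_0$ and each $\sigma_j$ is the restriction of $\pi_j\circ\chi$ to $e_j^0\cap e_j^1$.
* The other $k-k_1-k_2$ factors are given to no left node.

Let $P_v$ be the set of shutter factors of a right node $v$. Then $v$ shares a shutter factor with $(X,\sigma)$ iff $X\notin V_v$.

Suppose $V_v\subseteq W_v$, and let $g_1,\dots,g_r$ be the edges of $W_v$. Since $\chi$ is proper, the map

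$$\pi\mapsto\big(\pi_0,(\pi_1\circ\chi)|_{g_1},\dots,(\pi_r\circ\chi)|_{g_r}\big)$$

is a bijection from the color factors to $\Lambda(W_v)$. Given $P_v$, the image of the color factors of $v$ is therefore a $p$-random set, which we take as $Z_v$. For $X\in V_v$, the node $v$ shares a color factor with $(X,\sigma)$ iff $Z_v$ meets its fiber. This is the rule used by Algorithm 1. □

It now suffices to show that $\mathrm{bc}(G)>K$ with probability at least $0.9$ on no-instances. Given an algorithm that achieves size $K$, run it on $G$ within its time bound, and accept iff it returns a valid cover of size at most $K$. By Lemmas 6 and 7, we accept a yes-instance with probability at least $0.48$. We accept a no-instance with probability at most $0.1$. Repetition then decides the gap problem with bounded error.

**Remark 1.** The instances can be made to satisfy the assumption in [1] that the left sets of the factors are not nested. Add a private left node for each factor that is not a color factor. For each value of $\pi_0$, add a left node holding exactly the $6^r$ color factors with that value. Distinct color factors are already separated at any matrix with no split coordinate. The new adjacencies can be sampled without $\chi$, because the bijection above preserves $\pi_0$. Adding left nodes cannot decrease $\mathrm{bc}(G)$.

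## 4. Regime I: The Sharp Threshold

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix an admissible rate $p$ and a rational $\delta>0$, and consider Problem 1 with $|R|=\lceil q^{-\delta k}\rceil$.*

1. *If $\delta>1$, there is a polynomial time algorithm that, for every left side, outputs a cover with at most $k$ bicliques with probability $1-o(1)$ as $k\to\infty$.*
2. *If $\delta<1$, no polynomial time algorithm achieves size $k^{1+c}$ for all large $k$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}(n)})$.*
3. *If $\delta<1$ and $p$ is constant, no polynomial time algorithm achieves size $O(k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### 4.1. Above the Threshold

The first part is a standard anchor argument (compare [7]). Write $N(v)$ for the neighborhood of $v\in R$. Call a neighborhood *irreducible* if it is nonempty and is not the union of the neighborhoods strictly contained in it.

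**Algorithm 2** IrreducibleCover($G$)

1. Find the distinct irreducible neighborhoods of right nodes.
2. For each such set $S$, output the biclique $(S,\{v:S\subseteq N(v)\})$.

**Proof of Theorem 1, part 1.** By induction on size, every neighborhood is a union of irreducible ones. So the output is always a cover.

Let $L_i$ be the set of left nodes with factor $i$. Every neighborhood is a union of sets $L_i$. If each $i$ is the only factor of some right node, then each $L_i$ is a neighborhood. In that case every irreducible neighborhood equals some $L_i$, and there are at most $k$ of them. The probability that some factor never appears alone is at most

$$k\exp\big(-|R|\,pq^{k-1}\big)\le k\exp\big(-p\,e^{(\delta-1)pk}\big)=o(1).\qquad\square$$

### 4.2. Below the Threshold

In this subsection $\kappa=1/36$ and $\beta=(1-\omega)/576$, so that $\sqrt\eta=e^{-\beta r}$.

**Lemma 8.** *Let $H$ be a no-instance. Suppose that for every principal window $W$ and every $\lambda\in\Lambda(W)$ there is a right node $v(W,\lambda)$ with view $W$ and $Z_v=\{\lambda\}$. Then $\mathrm{bc}(G)\ge k_2e^{\beta r}/2$.*

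**Proof.** Choose $X\sim\mathcal D$, a uniform $z$, and a uniform label $\lambda$ of $W=W_z(X)$. The nodes $(X,\lambda|_X)$ and $v(W,\lambda)$ are adjacent. We show that any biclique $(A,Y)$ contains this random edge with probability at most $2\sqrt\eta/k_2$.

Let $\Omega_A$ be the set of matrices that occur in $A$, and let $Y_W=\{\lambda:v(W,\lambda)\in Y\}$. The probability in question is at most

$$\frac1{k_2}\,\mathbf E\big[\mathbf 1[X\in\Omega_A]\cdot|Y_W|\big].\tag{3}$$

Since $(A,Y)$ is a biclique,

$$X\in W,\quad(X,\sigma)\in A,\quad\lambda\in Y_W\quad\Longrightarrow\quad\lambda|_X=\sigma.\tag{4}$$

Choose $\sigma(X)$ with $(X,\sigma(X))\in A$, and choose $\lambda(W)\in Y_W$, wherever these choices are possible. Lemma 4 and (4) give $\Pr[X\in\Omega_A,\ Y_W\ne\emptyset]\le\eta$. Thus windows with $|Y_W|\le\eta^{-1/2}$ contribute at most $\sqrt\eta$ to the expectation in (3).

Now fix a window with $|Y_W|>\eta^{-1/2}$ that meets $\Omega_A$. By (4), all labels in $Y_W$ have the same entry $\lambda_0$. Let $J\subseteq[r]$ be the set of coordinates on which they are not all equal, so that $|Y_W|\le6^{|J|}$. By (4), every $X\in W\cap\Omega_A$ is split on all of $J$. Lemma 3 gives

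$$\Pr_{\mathcal D_W}[X\in\Omega_A]\le36^{-|J|}\le|Y_W|^{-2}.$$

These windows therefore also contribute at most $\sqrt\eta$. □

**Proof of Theorem 1, parts 2 and 3.** Set

$$\gamma=\min\{1/100,\,1-\delta\},\qquad k_1=\left\lfloor\frac{\delta k}{1-0.4\gamma}\right\rfloor,\qquad m=\lceil q^{-\delta k}\rceil .$$

For any $r$ with $6^r\le\gamma k_1/40$, take $T=\lfloor\gamma k_1/(40\cdot6^r)\rfloor$. Then $\gamma k_1/80\le k_2\le\gamma k_1/40$. Also $k_1+k_2\le k$, since $(1-\gamma)(1+\gamma/40)\le1-0.4\gamma$.

We will choose $k$ and $r$ so that

$$pk\ge C_1(ar^2+\log k)\tag{5}$$

for a large constant $C_1=C_1(\delta)$. All the conditions in (2) then hold.

Fix shutters satisfying Lemma 5, a principal window $W$, and $i\in[k_2]$. By Lemma 6, the expected number of right nodes with $W\subseteq V_v$ and $Z_v=\{i\}$ is at least

$$hpq^{k_2}\ge pq^{-\gamma k_1/40}\ge e^{\gamma pk_1/40}/k.$$

The probability that there is no such node is at most $\exp(-e^{\gamma pk_1/40}/k)$. There are at most $2^{6\ell}k$ pairs $(W,i)$, so by (5) all of them occur with probability at least $0.99$. Together with Lemma 6, this shows that the hypothesis of Lemma 8 holds with probability at least $0.97$. On a no-instance we then have

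$$\mathrm{bc}(G)\ge\frac{\gamma k_1}{160}\,e^{\beta r}.\tag{6}$$

For part 3, given a constant $C$, choose a constant $r$ for which (6) exceeds $Ck$. Condition (5) holds with $k=\Theta(a)$. Both $m$ and $2^\ell$ are then polynomial in $|H|$, so the reduction runs in polynomial time.

For part 2, take the largest permitted $r$, which is $\log_6k-O(1)$. Then (6) is $\Omega(k^{1+\beta/\ln6})$. For large $k$ this exceeds $k^{1+c}$ with $c=\beta/2$.

Let $k\ge2$ be the least integer with $p(k)k\ge C_2a(\log k)^2$, where $C_2$ is large enough to imply (5). It exists by admissibility, and it tends to infinity with $|H|$. Minimality and admissibility at $k-1$ give $\log k=O(a^{1/\epsilon})$ and

$$p(k)k\le4p(k-1)(k-1)=O(a^{1+2/\epsilon}).$$

As $p$ is bounded away from $1$, we have $\log m=O(pk)$. The reduction therefore runs in time $2^{\mathrm{polylog}|H|}$. □

**Corollary 1.** *For every $\epsilon>0$ there is an admissible rate for which no polynomial time algorithm achieves size $k\cdot2^{(\log n)^{1/2-\epsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}(n)})$.*

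**Proof.** Take $\delta=1/2$ and a rate with $pk=\Theta((\log k)^{2+\epsilon})$. The instances above have $|L|\le2^{4\ell}k$, so (5) gives $\log n=O(pk)$. Hence $k^c=2^{\Omega((\log n)^{1/(2+\epsilon)})}$, and $1/(2+\epsilon)>1/2-\epsilon$. □

## 5. Regime II: Polynomially Many Factors

**Theorem 2.** *For every rational constant $p\in(0,1)$ and every $C\ge1$, there are constants $\alpha,C'>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm achieves size $Ck$ in Problem 1, even when $|R|^\alpha\le k\le|R|$ and every left node has at most $C'\log|R|$ factors.*

### Main Ideas

We run Algorithm 1 with $T=|H|$. A right node now has a constant fraction of the color factors, so the singleton sets used in Lemma 8 no longer occur. Instead we put weight on the edges that are explained by exactly one factor. We show that a biclique of noticeable weight inside a window is essentially described by a short list of labels. Lemma 4 can then be applied to these lists.

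### 5.1. Decoding a Biclique inside a Window

Fix an integer $d$. Call a matrix, and its left nodes, *short* if its fibers have size at most $d$.

Let $W$ be a principal window and let $A$ be a set of short left nodes whose matrices lie in $W$. A set $Z\subseteq\Lambda(W)$ *hits* $A$ if it meets the fiber of every node of $A$. Writing $\Phi=\Phi_W(X,\sigma)$, define

$$\mathrm{wt}_Z(X,\sigma)=\mathcal D_W(X)\,\frac{\mathbf 1[\,|Z\cap\Phi|=1\,]}{pq^{|\Phi|-1}},\qquad \mathrm{cov}_Z(A)=\mathbf 1[Z\text{ hits }A]\sum_{(X,\sigma)\in A}\mathrm{wt}_Z(X,\sigma).$$

For a $p$-random $Z$, put

$$\mathrm{val}(A)=\mathbf E\,\mathrm{cov}_Z(A)=\sum_{(X,\sigma)\in A}\ \sum_{\lambda\in\Phi}\mathcal D_W(X)\Pr\big[Z\text{ hits }A\ \big|\ Z\cap\Phi=\{\lambda\}\big].\tag{7}$$

Finally, let $\rho_\lambda(A)=\Pr_{X\sim\mathcal D_W}[(X,\lambda|_X)\in A]$ and $\mu(A)=\sum_\lambda\rho_\lambda(A)$.

**Lemma 9.** *Let $0<\varepsilon<1$, and let $M\ge1$ satisfy $jp^{j-1}\le\varepsilon/4$ for all $j>M$. There is $\kappa_0=\kappa_0(p,\varepsilon,d)>0$ such that the following holds for $\kappa\le\kappa_0$. If $\mathrm{val}(A)>\varepsilon$, then there is $I\subseteq\Lambda(W)$ with $|I|\le M$ and*

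$$\mathrm{val}(A)\le\varepsilon+\sum_{\lambda\in I}\rho_\lambda(A),\qquad\sum_{(X,\sigma)\in A}\mathcal D_W(X)\le M+1.$$

**Proof.** Let $\psi=\Pr[Z\text{ hits }A]$. Hitting is an increasing event, so each conditional probability in (7) is at most $\Pr[Z\text{ hits }A\mid\lambda\in Z]\le\psi/p$. Hence

$$\varepsilon<\mu(A)\psi/p.\tag{8}$$

*A packing bound.* Suppose $A'\subseteq A$ has $\rho_\lambda(A')\le\theta$ for all $\lambda$. Take a maximal family of nodes of $A'$ with pairwise disjoint fibers, and let $t$ be its size. These fibers contain at most $dt$ labels, and their union meets every fiber of $A'$. Thus $\mu(A')\le d^2t\theta$. The chosen fibers are missed by $Z$ independently, each with probability at least $q^d$. Therefore

$$\psi\le\exp\big(-q^d\mu(A')/(d^2\theta)\big).\tag{9}$$

Apply (9) with $A'=A$ and $\theta=1$. Together with (8), it gives $\mu(A)\le\mu_0$ for a constant $\mu_0=\mu_0(p,\varepsilon,d)\ge1$. Then (8) gives $\psi\ge\psi_0:=\varepsilon p/\mu_0$.

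*The list.* Choose $\tau>0$ with $d^2\tau q^{-d}\ln(1/\psi_0)=\varepsilon/4$, and let $I=\{\lambda:\rho_\lambda(A)\ge\tau\}$. Then $|I|\le\mu_0/\tau$. Let $A'$ consist of the nodes whose fibers avoid $I$. Applying (9) with $\theta=\tau$ gives $\mu(A')\le\varepsilon/4$.

We claim that every $\lambda\in I$ satisfies

$$\Pr[Z\text{ hits }A\mid\lambda\notin Z]\le\zeta:=\exp\big(-q^d\tau/(d\kappa)\big).\tag{10}$$

If $\{\lambda\}$ is a fiber of $A$, the probability is zero. Otherwise, take a maximal family of fibers of $A$ that contain $\lambda$ and are disjoint apart from $\lambda$. Let $t$ be its size. Every fiber of $A$ through $\lambda$ contains one of the at most $dt$ other labels in this family. Lemma 3 gives $\tau\le dt\kappa$. Given $\lambda\notin Z$, the $t$ fibers are missed independently, each with probability at least $q^d$. This proves (10).

Choose $\kappa_0$ so small that $\mu_0\zeta/p$ and $(\mu_0/\tau)^2\zeta/p$ are both at most $\varepsilon/4$.

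*Bounding the value.* The terms of (7) fall into three groups.

* Terms from nodes of $A'$ total at most $\mu(A')\le\varepsilon/4$.
* Consider a term with $\lambda\notin I$ whose fiber contains some $\lambda'\in I$. Its conditional probability is at most $\Pr[Z\text{ hits }A\mid\lambda\in Z,\lambda'\notin Z]\le\zeta/p$. These terms total at most $\mu_0\zeta/p\le\varepsilon/4$.
* Terms with $\lambda\in I$ total at most $\min\{1,\psi/p\}\sum_{\lambda\in I}\rho_\lambda(A)$.

This proves the stated bound on $\mathrm{val}(A)$.

By (10), we have $\psi\le p^{|I|}+|I|\zeta$. If $|I|>M$, the third group would total at most $|I|p^{|I|-1}+|I|^2\zeta/p\le\varepsilon/2$, contradicting $\mathrm{val}(A)>\varepsilon$. So $|I|\le M$. Finally,

$$\sum_{(X,\sigma)\in A}\mathcal D_W(X)\le\sum_{\lambda\in I}\rho_\lambda(A)+\mu(A')\le M+1.\qquad\square$$

The list size $M$ does not depend on $d$. This lets us choose $d$ later.

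For any set $A$ of short left nodes, let $A_W$ be the subset whose matrices lie in $W$. Expectations over $W$ refer to $W=W_z(X)$ with $X\sim\mathcal D$ and uniform $z$.

**Lemma 10.** *Under the assumptions of Lemma 9, let $H$ be a no-instance and let $Q\ge1$. Every set $A$ of short left nodes satisfies*

$$\mathbf E_W\,\mathrm{val}(A_W)\le\varepsilon+M(M+1)/Q+MQ\eta .$$

**Proof.** Let $I_W$ be the list from Lemma 9 if $\mathrm{val}(A_W)>\varepsilon$, and let it be empty otherwise. Then

$$\mathbf E_W\,\mathrm{val}(A_W)\le\varepsilon+\mathbf E_{z,X}\big|\{\lambda\in I_W:(X,\lambda|_X)\in A\}\big|.$$

Let $t(X)$ be the number of labels $\sigma$ with $(X,\sigma)\in A$. If $I_W\neq\emptyset$, Lemma 9 gives $\mathbf E_{\mathcal D_W}t(X)\le M+1$. By Markov's inequality, matrices with $t(X)>Q$ contribute at most $M(M+1)/Q$ to the last expectation.

Now choose each $\lambda(W)$ uniformly from $I_W$, and each $\sigma(X)$ uniformly from its $t(X)$ labels, all independently. Use arbitrary labels where these sets are empty. If $t(X)\le Q$, the probability that $\lambda(W)|_X=\sigma(X)$ is at least the count above divided by $MQ$. By Lemma 4, these matrices contribute at most $MQ\eta$. □

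### 5.2. Proof of Theorem 2

Choose the constants in the following order.

1. Let $\varepsilon=1/(33C)$, take $M$ as in Lemma 9, and let $Q=M(M+1)/\varepsilon$.
2. Take a positive integer $w$ with $MQe^{-(1-\omega)w/8}\le\varepsilon$, and let $d=4^w$.
3. Take $r>w$ so large that $\kappa=w/r$ is at most $\kappa_0(p,\varepsilon,d)$.

The bound in Lemma 10 is then at most $3\varepsilon$. Under $\mathcal D$, the expected number of split coordinates is at most $w$. So a random matrix is short with probability at least $1/2$.

Run Algorithm 1 with

$$\gamma=1/100,\quad T=|H|,\quad k_1=C_3a,\quad k=k_1+k_2,\quad m=\lceil q^{-(1-0.4\gamma)k_1}\rceil,$$

where $C_3$ is a large integer constant. The conditions in (2) hold, and the reduction takes polynomial time. For large $H$ we have $m^\alpha\le k\le m$ for a constant $\alpha>0$, and $k\le2k_2$. In the left side of Lemma 7, each node has at most $k_1+2^r=O(\log m)$ factors.

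The quantities $|L|$ and $k_2$ are polynomial in $|H|$ and do not depend on $C_3$. By increasing $C_3$, we can make $D=\lfloor h/2\rfloor$ exceed any fixed polynomial in $|H|$.

Let $H$ be a no-instance. By Lemma 6 and a Chernoff bound, with probability at least $0.97$ every principal window $W$ is the view of at least $D$ right nodes. Let $R_W$ consist of the first $D$ of them. Given all views, their sets $Z_v$ are independent and $p$-random.

For each $v\in R_W$ and each short node $(X,\sigma)$ with $X\in W$, give the pair the weight

$$\Pr[W]\cdot\mathrm{wt}_{Z_v}(X,\sigma)/D.$$

Only edges of $G$ receive positive weight.

Within a window, the sum of $\mathrm{wt}_Z$ over all short nodes lies in $[0,k_2/(pq^d)]$, and so does every $\mathrm{cov}_Z(A)$. There are at most $2^{6\ell}(2^{|L|}+1)$ such functions of $Z$ over all windows. Take $D$ larger than a sufficiently large constant times $k_2^2(|L|+\ell)$. By Hoeffding's inequality, with probability at least $0.99$ the average of each function over $R_W$ is within $\varepsilon$ of its expectation. Assume this holds.

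We have $\mathbf E\,\mathrm{wt}_Z(X,\sigma)=\mathcal D_W(X)|\Phi_W(X,\sigma)|$, and the fibers of each $X$ partition $\Lambda(W)$. The total weight is therefore at least

$$k_2\Pr[X\text{ is short}]-\varepsilon\ge k_2/4\ge k/8.$$

Now take any biclique, and let $A$ be its set of short left nodes. If the biclique contains $v\in R_W$, then $Z_v$ hits $A_W$. Its weight is thus at most

$$\mathbf E_W\Big[\frac1D\sum_{v\in R_W}\mathrm{cov}_{Z_v}(A_W)\Big]\le\mathbf E_W\,\mathrm{val}(A_W)+\varepsilon\le4\varepsilon.$$

Hence $\mathrm{bc}(G)\ge k/(32\varepsilon)>Ck$ with probability at least $0.96$. The argument following Lemma 7 completes the proof. □

## 6. Conclusions

Under standard worst-case assumptions, independent observations alone do not make biclique cover tractable, so some restriction on the left side, such as the one in [1], is needed. For admissible rates and an arbitrary left side, the problem changes from hard to easy at $|R|=(1-p)^{-(1+o(1))k}$, where factors begin to appear alone.

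Our lower bounds concern covers of all edges, and the exponent $c$ is small. For constant $p$, the factor $k^c$ in Theorem 1 is a small power of $\log n$, so our results do not exclude covers of size $O(k\log n)$ in that case. We leave this open, together with the question of whether the model is hard to approximate within a factor polynomial in $n$.
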